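# Dynamic Coalitions beyond Ranks: Doubly Exponential Lower Bounds for Games on Graphs with Incomplete Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic-coalition games of Yilmaz, Kulkarni and Topcu, a leader recruits at most one follower per round, and each follower's partial order is replaced by a single order-preserving map, the rank. We determine the cost of undoing this replacement when the leader commits to a history-dependent plan and the followers compare worst-case outcomes at every history. First, suppose a recruit must lose nothing under *every* order-preserving map. Deciding whether the leader can reach a given rank is then 2EXPTIME-complete in the size of the product game, already for three players. Second, the same holds for four players if recruits use ranks but the leader relies on non-members playing admissibly. Both problems are 3EXPTIME-complete when the goals are given as co-safe formulas. With neither change, the problem is polynomial in the product game for any fixed number of players. Finally, in both hard cases the shortest plan in an $n$-state game has worst-case depth $2^{2^{\Theta(n)}}$. In the first case, that many coalition changes can be necessary even when the two followers have identical preferences.

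## 1 Introduction

A player who joins a temporary coalition gives up whatever he could have secured alone. When his preferences are incomplete, one number does not describe this loss. For instance, a warehouse robot may prefer a timely delivery to a late one, and a full charge to a partial one, without comparing deliveries to charges. Alone, it can ensure "timely delivery or partial charge." A dispatcher offers "late delivery or partial charge." The offer is plainly worse, yet in both cases the worst outcome lies one level below the top.

Yilmaz et al. [2025] study such interactions in deterministic games on graphs. In each round, a leader proposes a coalition and a joint action. Their model asks that a recruit do no worse than by opting out, and that non-members play admissibly. Their polynomial-time procedure evaluates outcomes by *rank*, the number of levels below the top, which Kulkarni et al. [2025] introduced to avoid vector-valued utilities. Under the rank test, the robot above must accept.

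We ask whether efficient synthesis survives when the leader's guarantee may not depend on which order-preserving map the followers use. For recruits, this means accepting only proposals that pass the test under every map, in the spirit of the inertia principle of Bewley [2002]. For non-members, it means allowing for every action that is optimal under some map. These turn out to be exactly the admissible actions.

The closest lower bounds we know concern followers who compare single plays. Stackelberg–Pareto synthesis, where one follower picks an undominated response, is NEXPTIME-complete [Bruyère et al., 2021]. Constrained equilibrium existence, with arbitrary preferences over finitely many regular payoffs, is EXPTIME-complete [Bruyère et al., 2026b]. Rational synthesis can be undecidable for automatic preferences, which may have infinitely many classes [Bruyère et al., 2026a]. For one agent with a numerical utility, finite-horizon planning under participation constraints is polynomial [Zhang et al., 2022].

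Our followers have only finitely many explicitly listed outcomes, but they compare the *sets* of outcomes that they can force. One recruitment can therefore bind the leader to exponentially many promises. Using promises as a state variable is a classical idea [Spear and Srivastava, 1987]. The challenge is to address exponentially many of them individually in a small graph, and to stop the leader from recruiting the follower who audits them.

We make three contributions.

- **Exact synthesis.** We characterize both map-independent notions through forceable sets, and give one doubly exponential procedure for all variants.
- **Matching lower bounds.** Map-independent acceptance with three players, and admissible non-members with four, each make synthesis 2EXPTIME-complete in the product game and 3EXPTIME-complete in the formulas. In both cases, no algorithm runs in even singly exponential time in the product game.
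- **Length of plans.** In these two cases, for $n$ states and preferences of width $w$ between a constant and $n/2$, the worst-case depth of a shortest plan is $2^{(n/w)^{\Theta(w)}}$.

These results do not dispute the running time of the rank-based procedure. They limit how far its notion of rationality can be strengthened.

## 2 Preliminaries

**Notation.** Let $\succeq$ be a preorder on a finite set $V$, with strict part $\succ$. A set $Y$ is an *up-set* if $v\succeq y\in Y$ implies $v\in Y$. Put
$$Y^\circ=\{v : v\succ y\text{ for some }y\in Y\}.$$
If $Y$ is a non-empty up-set, then $Y^\circ$ is a strictly smaller up-set. The *width* of $\succeq$ is the largest number of pairwise incomparable elements.

### 2.1 Games with Preferences over Temporal Goals

A game consists of a finite deterministic concurrent arena $G$ with labeled states, a set $\Phi$ of syntactically co-safe LTL (scLTL) goals, and a preorder on $\Phi$ for each player $P_1,\dots,P_N$. Player $P_1$ is the *leader* and the others are *followers*. As in Yilmaz et al. [2025], one word is at least as good as another if each maximal goal it satisfies is at least as good as some maximal goal the other satisfies.

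The *product game* $H$ is the reachable part of the product of $G$ with deterministic automata for the goals. It has a state set $V$ of size $n$, an initial state $v_0$, state-dependent action sets, a transition table, and preorders $\succeq_i$ on $V$. The preorders depend only on the goals satisfied so far. The size of $H$ is at most doubly exponential in that of the game [Kupferman and Vardi, 2001].

An input is *explicit* if it lists $H$. It is *symbolic* if it lists $G$, $\Phi$ and the preorders on $\Phi$. A game is *turn-based* if at each state only one player, its *owner*, has a choice.

### 2.2 Order-Preserving Maps

A map $f:V\to\mathbb N$ is *order-preserving* for $P_i$ if $v\succeq_i v'$ implies $f(v)\le f(v')$, strictly when $v\succ_i v'$. The map $\mathsf{Rank}_i$ gives $0$ to the maximal states, $1$ to the maximal remaining states, and so on. It is order-preserving and its values are below $n$.

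Let $\mathsf{Solo}_i(v)$ be the family of up-sets of $\succeq_i$ to which $P_i$ can force a visit from $v$ against all other players. This is a one-player effectivity function [Moulin and Peleg, 1982]. His stand-alone value is
$$\mathsf{Val}^f_i(v)=\min\{k:\{f\le k\}\in\mathsf{Solo}_i(v)\}.$$

## 3 Problem Formulation

Given a rank $\ell$, the leader wants to reach $T=\{v:\mathsf{Rank}_1(v)\le\ell\}$. A *proposal* is a coalition containing her, with an action for each member. Unless stated otherwise, we keep the restriction of Yilmaz et al. [2025].

**Assumption 1.** A coalition contains at most one follower.

We let proposals depend on the history, and the leader commits to them.

**Definition 1.** A *proposal tree* is a finite rooted tree whose nodes carry states. Nodes with a state in $T$ are leaves. Each inner node has a proposal, and one child for each state that can result from it. A leaf outside $T$ is *lost*, and all other nodes are *live*.

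For a follower $P_i$, define a family $\mathsf{Coal}_i(x)$ of up-sets from the leaves upward. At a leaf with state $v$ he is on his own, so $\mathsf{Coal}_i(x)=\mathsf{Solo}_i(v)$. At an inner node, an action of $P_i$ *secures* $Y$ if $Y\in\mathsf{Coal}_i(y)$ for every child $y$ that can result from this action and the proposal. The family $\mathsf{Coal}_i(x)$ consists of the up-sets secured by some action, where a member may use only the proposed action.

Each family contains $V$, omits $\emptyset$, and is closed under passing to larger up-sets. Put
$$\mathsf{CoalV}^f_i(x)=\min\{k:\{f\le k\}\in\mathsf{Coal}_i(x)\}.$$
This value follows the update rules of Yilmaz et al. [2025]: a maximum over children for a member, and a min–max for a non-member.

**Definition 2.** A member $P_i$ at a node $x$ with state $v$ tests whether $\mathsf{CoalV}^f_i(x)\le\mathsf{Val}^f_i(v)$. Under *rank acceptance* he accepts if this holds for $f=\mathsf{Rank}_i$. Under *robust acceptance* he accepts if it holds for every order-preserving $f$.

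The two rules agree for total preorders.

In Yilmaz et al. [2025], one strategy dominates another if each of its worst outcomes is strictly better than some worst outcome of the other. If their outcomes generate the up-sets $X$ and $Y$, this says $X\subseteq Y^\circ$. We apply this notion at every history.

**Definition 3.** An action of a non-member $P_i$ is *admissible* at $x$ if it secures some $Y$ with $Y^\circ\notin\mathsf{Coal}_i(x)$. With *arbitrary non-members*, all actions are *permitted*. With *admissible non-members*, only admissible actions are.

**Definition 4.** A *plan* is a proposal tree with a live root at $v_0$, in which every recruited follower accepts and permitted actions never lead from an inner node to a lost leaf.

**Problem 1.** Given a game and a rank $\ell$, decide whether a plan exists.

We study two cases.

- **Case A:** robust acceptance and arbitrary non-members.
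- **Case B:** either acceptance rule and admissible non-members.

The only remaining combination, rank acceptance with arbitrary non-members, is the baseline.

## 4 Main Results

We first give the upper bounds. We then introduce a small language of promises and compile it into games. Proofs not given here are in the appendix.

### 4.1 Exact Synthesis

**Lemma 1.** *Let $x$ be an inner node with state $v$.*

1. *A member $P_i$ accepts robustly if and only if $\mathsf{Solo}_i(v)\subseteq\mathsf{Coal}_i(x)$.*
2. *An action of a non-member is admissible if and only if it minimizes his worst-case value under some order-preserving map.*
3. *For a non-member $P_i$, every $Y\in\mathsf{Coal}_i(x)$ is secured by an admissible action.*

Part 2 parallels a scalarization theorem in robust optimization [Bokrantz and Fredriksson, 2017].

**Theorem 1.** *Suppose each follower's preorder has at most $U$ up-sets. In every variant, with or without Assumption 1, Problem 1 is decidable in time $(|H|\,2^{NUn})^{O(1)}$. If a plan exists, one has depth at most $K=n2^{(N-1)U}$.*

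*Proof.* The *type* of a node is its state together with its families $\mathsf{Coal}_i$. There are at most $K$ types. The state of an inner node, its proposal and the types of its children determine its type, the acceptance of the proposal, and the permitted actions.

We proceed as in the emptiness test for tree automata. Let $W_0$ contain the types of leaves in $T$. To obtain $W_{k+1}$ from $W_k$, try every state outside $T$, every proposal, and every assignment to each successor of a lost leaf or a type in $W_k$ with that state. Add the resulting type if the proposal is accepted and permitted actions avoid the lost leaves.

The subtree at a live node of a plan is a plan from that node's state. By induction, $W_k$ is therefore the set of root types of plans of depth at most $k$, over all initial states. The sequence stabilizes within $K$ steps, each of which tries at most $2^N|H|(K+1)^n$ candidates. ∎

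**Complexity.** Since $U\le2^n$, the explicit problem is in 2EXPTIME. Since $U\le2^{2^{|\Phi|}}$ and $n$ is at most doubly exponential, the symbolic problem is in 3EXPTIME. Two special cases are easier.

**Proposition 1.** *For explicit inputs, the baseline problem is polynomial for each fixed $N$, and every variant is in EXPTIME for $N=2$.*

### 4.2 Promise Programs

Fix $b\ge2$ and $L\ge1$, and let $M=b^L$. A *token* is a pair $(\alpha,p)$, where $\alpha$ comes from a finite set of labels and $p\in\mathbb Z_M$ is an address. For a partial map $o$ from labels to $\{0,1\}$ and an address $q$, put
$$\mathsf{hit}(o,q)=\{(\alpha,q+o(\alpha)):\alpha\in\operatorname{dom}o\}.$$

**Definition 5.** A *promise program* is a finite control graph, played by the leader against an opponent. It maintains a set of *owed* tokens, initially empty. Its instructions are as follows.

- $\mathsf{choose}$: the leader selects a successor.
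- $\mathsf{branch}$: the opponent selects a successor.
- $\mathsf{promise}(\alpha,B)$, where $B$ is $\mathbb Z_M$, $\{0\}$ or $\mathbb Z_M\setminus\{0\}$: all tokens $(\alpha,p)$ with $p\in B$ become owed.
- $\mathsf{release}(o)$: the leader picks $q$, and the tokens in $\mathsf{hit}(o,q)$ cease to be owed.
- $\mathsf{check}(o)$: the leader picks $q$, and loses if a token in $\mathsf{hit}(o,q)$ is owed.
- $\mathsf{halt}$: the leader wins.

She loses infinite runs. Releases and checks are called *queries*. A program is *proper* if every cycle contains a release and a check, and every release is immediately preceded by some $\mathsf{promise}(\alpha,\mathbb Z_M)$.

Such programs can maintain an array of length $M$. A *cellular game* has an alphabet $\Lambda$, a set of accepting letters, and two rules $\delta_0,\delta_1:\Lambda^2\to\Lambda$. A configuration is a map $\gamma:\mathbb Z_M\to\Lambda$. Initially cell $0$ holds a start letter and all other cells are blank. The leader and the opponent alternately select $e\in\{0,1\}$, and $\gamma$ becomes
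$$p\mapsto\delta_e(\gamma(p),\gamma(p+1)).$$
The leader wins if an accepting letter appears.

**Lemma 2.** *From a cellular game one can construct, in time polynomial in $|\Lambda|$, a proper program with $O(|\Lambda|^2)$ instructions and the same winner. A winning run of the program follows a winning play of the cellular game, with at least one release per step.*

### 4.3 From Programs to Games

Given a proper program $\Pi$, we construct a turn-based three-player game $H_A$ for Case A. Write $p_j$, for $0\le j<L$, for the base-$b$ digits of $p$. For a digit $d$, let $d^+=d$ and $d^-=b-1-d$.

**Sinks and preferences.** The absorbing states are $\bot$, $\mathsf{done}$, some *exits* introduced below, and the *records*
$$\langle u,j,\varepsilon,d,g\rangle,$$
where $u$ is a query, $0\le j<L$, $\varepsilon\in\{+,-\}$, $0\le d\le b$ and $g\in\{0,1\}$. Both followers have the preorder generated by three rules.

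- The non-sinks and $\bot$ are equivalent, and lie strictly below everything else.
- $\langle u,j,\varepsilon,d,g\rangle\succeq\langle u,j,\varepsilon,d',g'\rangle$ if $d\ge d'$ and $g\ge g'$.
- The sink $\mathsf{done}$ and the exits of $P_3$ lie strictly above all records.

The set $T$ consists of $\mathsf{done}$, all exits, and the records with $g=1$. It is an up-set for the followers. The leader prefers $T$ to its complement and is otherwise indifferent, and $\ell=0$.

**Tokens as up-sets.** For a token $\tau=(\alpha,p)$ and a query $u$ with map $o$, define $\theta_\tau(u,j,\varepsilon)$ by the following table.

| | $\alpha\in\operatorname{dom}o$ | $\alpha\notin\operatorname{dom}o$ |
|---|---|---|
| $u$ is a release | $(p-o(\alpha))_j^{\varepsilon}$ | $b$ |
| $u$ is a check | $(p-o(\alpha))_j^{\varepsilon}+1$ | $0$ |

Let $Y_\tau$ be the up-set generated by the records $\langle u,j,\varepsilon,\theta_\tau(u,j,\varepsilon),0\rangle$, over all $u,j,\varepsilon$. It contains $\mathsf{done}$ and the exits of $P_3$, but no exit of $P_2$. Its generators have $g=0$, so
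$$Y_\tau\cap T\subseteq Y_\tau^\circ.\tag{1}$$

For an address $q$, let $Z(u,q)$ consist of the records $\langle u,j,\varepsilon,q_j^\varepsilon,1\rangle$, over all $j,\varepsilon$. Two addresses satisfy $q_j^\varepsilon\ge r_j^\varepsilon$ for all $j,\varepsilon$ exactly when $q=r$. Hence
$$\tau\in\mathsf{hit}(o,q)\iff
\begin{cases}Z(u,q)\subseteq Y_\tau&\text{if $u$ is a release,}\\ Z(u,q)\cap Y_\tau=\emptyset&\text{if $u$ is a check.}\end{cases}\tag{2}$$

**Moves.** Each instruction has an *entry* state, and moving to an instruction means moving to its entry. The entry of the first instruction is $v_0$, and the entry of $\mathsf{halt}$ is $\mathsf{done}$.

| Instruction | Owner | Moves from the entry |
|---|---|---|
| choose | $P_1$ | any successor |
| branch | $P_3$ | any successor |
| release | $P_2$ | the successor, or a quiz conducted by $P_3$ |
| check | $P_3$ | the successor, or a quiz conducted by $P_2$ |
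| promise | $P_2$ | *stay* or *leave* |

In the *quiz* of a query $u$, the conductor picks a position $j$, the leader picks a digit $d$, and the conductor picks $\varepsilon$. Play ends at $\langle u,j,\varepsilon,d^\varepsilon,1\rangle$.

At $\mathsf{promise}(\alpha,B)$, *stay* leads to a state where the leader moves to the successor or to $\bot$. The move *leave* starts an *outside option*. Let $\kappa(p)$ be the position of the lowest non-zero digit of $p$, with $\kappa(0)=L$. The outside option has four steps.

1. $P_2$ picks $k\in\kappa(B)$.
2. $P_3$ picks a position $j$.
3. $P_2$ picks a digit $p_j$, which must be zero if $j<k$ and non-zero if $j=k$.
4. $P_3$ picks $u$ and $\varepsilon$. Play ends at $\langle u,j,\varepsilon,\theta_{(\alpha,p)}(u,j,\varepsilon),0\rangle$.

Step 4 needs only $j$, $p_j$ and the sign of $j-k$. Indeed, $(p-1)_j$ equals $(p_j-1)\bmod b$ for $j\le\kappa(p)$, and equals $p_j$ otherwise. So $O(bL)$ states suffice.

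Each allowed $B$ is a union of fibers of $\kappa$, so the strategies of $P_2$ in the outside option correspond exactly to the addresses in $B$. Moreover, $V$ is the only up-set that contains $\bot$ or a non-sink. Therefore, both at the promise entry and at the first state of its outside option,
$$\mathsf{Solo}_2=\{\text{up-sets }Y:\ Y\supseteq Y_{(\alpha,p)}\text{ for some }p\in B\}.\tag{3}$$

**Guards.** The entries of branches and queries, and the followers' states in quizzes, are *guarded*. Each guarded entry forms a *layer* by itself, and the guarded states at one depth of one quiz also form a layer. Every layer has two private sinks, its *exits*. The owner may move to either exit from any state of the layer.

**The game for Case B.** We obtain $H_B$ by adding a player $P_4$ and making $P_3$ and $P_4$ indifferent among all states. At every non-sink that is not in an outside option, $P_4$ simultaneously chooses to *pass* or to send the play to $\bot$. Equation (3) still holds at the first state of each outside option.

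Both games have $O(|\Pi|\,bL)$ states and preferences of width $O(|\Pi|\,L)$, where $|\Pi|$ counts instructions. Unreachable sinks play no role. Both are product games: take the goals $\mathsf{true}$ and $\Diamond z$ for the sinks $z\ne\bot$, ordered like $\bot$ and those sinks.

**Lemma 3.** *Let $x$ be an inner node of a plan for $H_A$ in Case A, with or without Assumption 1, or of a plan for $H_B$ in Case B.*

1. *If $P_1$ owns its state, then $x$ has one child. If $P_3$ does, it has a child for each of his moves. In both cases every child $y$ is live and $\mathsf{Coal}_2(x)\subseteq\mathsf{Coal}_2(y)$.*
2. *If $P_2$ owns its state, every $Y\in\mathsf{Coal}_2(x)$ lies in $\mathsf{Coal}_2(y)$ for some live child $y$.*
3. *At the entry of $\mathsf{promise}(\alpha,B)$, the only live child is that of stay, and $Y_{(\alpha,p)}\in\mathsf{Coal}_2(x)$ for all $p\in B$.*
4. *In Case A, $P_2$ is a member at every promise entry, and the owner of a guarded state is never a member there.*

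*Proof.* Permitted actions exist by Lemma 1(3), and they lead from every live node to $T$. So no live node lies at $\bot$ or in an outside option.

*(Case A).* All nodes are live. At a promise entry the leader must therefore recruit $P_2$ and propose *stay*. Lemma 1(1) and (3) give part 3.

Suppose the owner of a guarded state is a member at some node. Take a deepest such node $x$, with state $v$ and owner $P_i$. It has a single child $y$. Choose an exit $z$ of $v$ that is not the state of $y$. The up-set $\{z\}$ lies in $\mathsf{Solo}_i(v)$, and hence in $\mathsf{Coal}_i(x)=\mathsf{Coal}_i(y)$.

Descend from $y$ through nodes whose family $\mathsf{Coal}_i$ contains $\{z\}$. This path ends at $z$, so it first returns to the layer of $v$. No play returns to a layer of a quiz. The path has therefore followed a cycle of $\Pi$, through a release entry and a check entry.

One of these two entries is owned by the other follower. By the choice of $x$, he is not a member there, and $P_i$ has no choice there. So $\{z\}$ lies in the family of every child of that node, including the leaves at the other follower's exits. This is impossible, since those exits differ from $z$. Part 4 follows, and parts 1 and 2 then follow from the definition of $\mathsf{Coal}_2$.

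*(Case B).* Every action of an indifferent player is admissible, because $V^\circ=\emptyset$ for him. So every inner node must recruit $P_4$ and propose *pass*. By Assumption 1, $P_2$ and $P_3$ are never members. Part 1 follows, and part 2 follows from Lemma 1(3). At a promise entry the child of *leave* is a lost leaf, so (3) gives part 3. ∎

We can now show that plans are equivalent to winning strategies in the program.

**Proposition 2.** *In each setting of Lemma 3, a plan exists if and only if the leader wins $\Pi$. Every plan yields a winning strategy whose runs follow branches of the plan.*

*Proof.* ($\Leftarrow$) By König's lemma, the runs of a winning strategy form a finite tree. Unfold this tree in the game. The leader copies the strategy at choose entries and never moves to $\bot$. In the quiz of a query, she answers with the digits of the address $q$ that the strategy picks there.

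In Case A she plays alone, except that she proposes *stay* to $P_2$ at promise entries. In Case B she always proposes *pass* to $P_4$, and the children of *leave* are lost leaves. All other leaves lie in $T$.

We claim that $Y_\tau\cap T\in\mathsf{Coal}_2(x)$ whenever $x$ is an entry node at which $\tau$ is owed or newly promised. We argue from the leaves upward.

- The set contains $\mathsf{done}$ and the exits of $P_3$. With the induction hypothesis, this settles halt, choose and branch.
- At a promise, *stay* secures the set.
- At a release, $P_2$ enters the quiz if $\tau$ is hit, and (2) applies. Otherwise he moves on, and $\tau$ is still owed.
- At a check, $\tau$ is not hit, because the strategy wins. If $P_3$ opens the quiz, $P_2$ steers to a record of $Z(u,q)\cap Y_\tau$, which exists by (2). Otherwise $P_3$ takes an exit or moves on.

In Case A, the claim and (3) give $\mathsf{Solo}_2\subseteq\mathsf{Coal}_2$ at each promise entry. So every proposal is accepted.

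In Case B, $P_4$ accepts everything. If *leave* secures $Y$, then by (3), $Y\supseteq Y_\tau$ for a newly promised $\tau$. By (1), $Y^\circ\supseteq Y_\tau\cap T$, and the claim gives $Y^\circ\in\mathsf{Coal}_2(x)$. Thus *leave* is inadmissible, and the tree is a plan.

($\Rightarrow$) The leader plays $\Pi$ while descending the plan. She maintains a live node $x$ at the current entry such that $Y_\tau\in\mathsf{Coal}_2(x)$ for every owed $\tau$. Lemma 3 preserves this invariant at choose, branch and promise instructions. At a query $u$, let $y$ be the child for the successor and $y'$ the child for the quiz.

Suppose $u$ is a release. If $y'$ is live, then by Lemma 3(1) the plan answers every position $j$ with a digit. These digits define an address $q$, and every set in $\mathsf{Coal}_2(y')$ contains $Z(u,q)$. If $y'$ is lost, let $q=0$. The leader picks $q$.

Let $\tau$ be owed and not hit. By Lemma 3(2), $Y_\tau$ passes to a live child. This child is not an exit of $P_2$, and by (2) it is not $y'$. So it is $y$. Such a token $\tau$ exists: by properness, $M\ge2$ tokens with one label are owed, and at most one of them is hit. Hence $y$ is live and satisfies the invariant.

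Suppose $u$ is a check. By Lemma 3(1), both $y$ and $y'$ are live and inherit every owed $Y_\tau$. Let $q_j$ be the plan's answer to position $j$ if the node for $j$ is live, and $0$ otherwise. The leader picks $q$.

By parts 1 and 2 of Lemma 3, each owed $Y_\tau$ passes from $y'$ through live nodes to a leaf whose state lies in $Y_\tau$. That state is not an exit of $P_2$, so it belongs to $Z(u,q)$. By (2), no owed token is hit, and she continues at $y$.

The plan is finite, so every run reaches $\mathsf{halt}$. ∎

### 4.4 Hardness of Synthesis

Formulas can describe the same construction with exponentially many digits.

**Lemma 4.** *Let $b=2$ and $L=2^m$. In time polynomial in $|\Pi|$ and $m$, one can construct symbolic games for which Proposition 2 holds: a turn-based three-player game for Case A, and a four-player game for Case B.*

**Theorem 2.** *Problem 1 is 2EXPTIME-complete for explicit inputs and 3EXPTIME-complete for symbolic inputs in each of these settings:*

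1. *Case A, with or without Assumption 1, already for turn-based games with three players;*
2. *Case B, under Assumption 1, already for four players.*

*Proof.* Theorem 1 gives membership. For hardness, we use that alternating space $S$ equals deterministic time $2^{O(S)}$ when $S$ is at least logarithmic [Chandra et al., 1981].

Take an alternating machine with its input built into its finite control. We may assume that it starts on a blank tape, alternates existential and universal steps, and has two options at each step. Run it on a circular tape of $2M$ squares, where $M$ exceeds its space bound, and write its state on the scanned square.

Let each cell hold two adjacent squares. Two neighboring cells then hold four consecutive squares. Together with the option $e$, these determine the next contents of the middle two, which defines $\delta_e$. Each step of this cellular game produces the next machine configuration, rotated by one square. Call a letter accepting if it contains the accepting state. The leader then wins exactly when the machine accepts.

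For exponential space, take $b=2$ and $L$ polynomial, and apply Lemma 2 and Proposition 2. For doubly exponential space, take $L=2^m$ with $m$ polynomial, and apply Lemmas 2 and 4. ∎

By the time hierarchy theorem, the explicit problems are not in EXPTIME. Proposition 1 then shows that the number of players in the first setting is optimal. In the second, the lower bound holds for any acceptance rule under which an indifferent player accepts.

## 5 Games That Require Long Plans

The construction also shows that the depth bound of Theorem 1 has the right form, and that it is governed by the amount of incomparability.

**Theorem 3.** *There is a constant $c$ such that the following holds in each setting of Theorem 2. For all integers $n,w$ with $c\le w\le n/2$, some game with at most $n$ states and preferences of width at most $w$ has a plan, and all its plans have depth at least*
$$2^{\lfloor n/w\rfloor^{\lfloor w/c\rfloor}}.$$
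*In Case A, every plan changes the coalition at least this many times on some branch. Conversely, if a game with at most four players, $n$ states and width $w$ has a plan, it has one of depth at most $n\,2^{3(n/w+1)^w}$.*

*Proof.* Fix a deterministic machine that marks its first square, counts in binary on the other $2M-1$ squares of its circular tape, and accepts on overflow. The leader wins its cellular game, but only after at least $2^M$ steps.

The program of Lemma 2 has constant size. So for some integer $c$, the games $H_A$ and $H_B$ have at most $cbL$ states and width at most $cL$. Take $b=\lfloor n/w\rfloor$ and $L=\lfloor w/c\rfloor$.

By Lemma 2 and Proposition 2, a plan exists, and every plan has a branch with at least $2^M$ releases. Each release follows a promise. In Case A, Lemma 3(4) shows that $P_2$ is a member at the promise and a non-member at the release.

For the converse, a preorder of width at most $w$ can be partitioned into $w$ chains [Dilworth, 1950]. An up-set is determined by how many elements it takes from each chain. The arithmetic–geometric mean inequality gives $U\le(n/w+1)^w$, and Theorem 1 applies. ∎

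Taking $w=\lfloor n/2\rfloor$, the worst-case depth over all $n$-state games is $2^{2^{\Theta(n)}}$. The leader's memory must also be doubly exponential, because a repeated pair of game state and memory state on a branch would make the tree infinite.

The Case A examples contain no conflict of preferences. The two followers have the same preorder, and neither ever prefers a state outside $T$ to a state in $T$.

## 6 Conclusion

Ranks do more than simplify dynamic coalition synthesis. In the model studied here, making the followers' decisions independent of the chosen map moves the problem from polynomial time to 2EXPTIME-completeness. This happens with three players for recruits, and with four for non-members. Our bounds concern committed plans and worst-case dominance at each history. We leave open the complexity of Case B with three players, and of the analogous problems for classical weak dominance.

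## A Omitted Proofs

*Proof (Lemma 1).* For an up-set $Y$, define
$$f_Y=\begin{cases}\mathsf{Rank}_i&\text{on }Y^\circ,\\ n&\text{on }Y\setminus Y^\circ,\\ n+1+\mathsf{Rank}_i&\text{outside }Y.\end{cases}$$
This map is order-preserving, because $Y^\circ\subseteq Y$ are up-sets and no two elements of $Y\setminus Y^\circ$ are strictly comparable. It satisfies $\{f_Y\le n\}=Y$ and $\{f_Y<n\}=Y^\circ$.

(1) The inclusion implies the inequality for every $f$. Conversely, let $Y\in\mathsf{Solo}_i(v)$. Then $\mathsf{CoalV}_i^{f_Y}(x)\le\mathsf{Val}_i^{f_Y}(v)\le n$, so $Y\in\mathsf{Coal}_i(x)$.

(2) If an action secures $Y$ and $Y^\circ\notin\mathsf{Coal}_i(x)$, then it attains the optimal value $n$ under $f_Y$. Conversely, an action that attains the optimal value $k$ under $f$ secures $Y=\{f\le k\}$. Here $Y^\circ\subseteq\{f<k\}$, and $\{f<k\}\notin\mathsf{Coal}_i(x)$.

(3) Take an inclusion-minimal $X\subseteq Y$ in $\mathsf{Coal}_i(x)$. It is non-empty, so $X^\circ\subsetneq X$. Any action that secures $X$ is therefore admissible, and it also secures $Y$. ∎

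*Proof (Proposition 1).* For the baseline, all values refer to ranks. Consider a reachability game on positions $(v,k_2,\dots,k_N)$ with $0\le k_i<n$. A position with $v\in T$ is terminal, and is won if $\mathsf{Val}_i(v)\le k_i$ for all $i$.

Elsewhere, the leader picks a proposal and an action for each non-member. Each member's bound is lowered to $\min(k_i,\mathsf{Val}_i(v))$. An opponent then picks a successor compatible with the proposal. The bound of $P_i$ is kept if this successor is compatible with his action, and is reset to $n-1$ otherwise.

By induction on depth, a position is winning exactly when some plan from $v$ has $\mathsf{CoalV}_i\le k_i$ at its root for all $i$. There are $n^N$ positions, so the game can be solved in polynomial time for fixed $N$.

For $N=2$, every inner node either has one child or lets $P_2$ choose the child. Thus $\mathsf{Coal}_2(x)$ is the union of the families $\mathsf{Solo}_2(v)$ over the leaf states $v$ below $x$. At most $n2^n$ types occur, and the procedure of Theorem 1 takes exponential time. ∎

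*Proof (Lemma 2).* The labels are a pointer $R$ and the pairs $(t,s)\in\{0,1\}\times\Lambda$. A token $((t,s),p)$ that is *not* owed will certify that cell $p$ holds $s$.

Let $\gamma_0$ be the initial configuration. For each letter $s$, the program first runs $\mathsf{promise}((0,s),\{p:\gamma_0(p)\ne s\})$. Each of these address sets has an allowed form. It then enters phase $0$. Phase $t\in\{0,1\}$ is as follows.

1. The leader either goes on, or chooses an accepting letter $s$ and runs $\mathsf{check}((t,s)\mapsto0)$ followed by $\mathsf{halt}$.
2. A rule $e$ is selected, by the leader if $t=0$ and by the opponent if $t=1$.
3. For every $s$, run $\mathsf{promise}((1-t,s),\mathbb Z_M)$.
4. The leader chooses $s,s'\in\Lambda$ and runs
$$\begin{aligned}&\mathsf{promise}(R,\mathbb Z_M);\\&\mathsf{release}\big(R\mapsto0,\ (1-t,\delta_e(s,s'))\mapsto0\big);\\&\mathsf{check}\big(R\mapsto0,\ (t,s)\mapsto0\big);\\&\mathsf{check}\big(R\mapsto0,\ (t,s')\mapsto1\big).\end{aligned}$$
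5. She either repeats step 4 or starts phase $1-t$.

The control graph stores $t,e,s,s'$. It has $O(|\Lambda|^2)$ instructions and is proper.

Let $\gamma$ be the configuration produced by the rules selected in earlier phases. We claim that at the start of phase $t$, if $((t,s),p)$ is not owed, then $\gamma(p)=s$. This holds initially.

During phase $t$, tokens with labels $(t,s)$ do not change. After a release at $q$, the only pointer token not owed is $(R,q)$. Both checks must therefore use $q$, and they succeed only if $\gamma(q)=s$ and $\gamma(q+1)=s'$. The newly certified letter is thus the correct next letter of cell $q$. Step 3 erased all older certificates with first component $1-t$, so the claim holds in the next phase.

Hence the leader can halt only when an accepting letter is present, and every completed phase contains a release. Conversely, suppose she wins the cellular game. She follows her winning strategy and runs step 4 once for each address, with the true letters. Every cell is then certified in every phase, and she halts when an accepting letter appears. ∎

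*Proof (Lemma 4).* We change only the quizzes and outside options.

A position $j$ is now spelled by $m$ consecutive binary moves of the same player. In a quiz, these states are guarded, with one layer per depth. The number $k$ is spelled by $m+1$ moves. Its range is $\{L\}$, $[0,L-1]$ or $[0,L]$, and $O(m)$ states enforce each range. In step 3 of an outside option, $P_2$ picks any bit. It is read as $0$ if $j<k$, as $1$ if $j=k$, and as itself otherwise.

The first state of each gadget is labeled by an atom naming its instruction. Every later state of the gadget is labeled by an atom naming the step and the move just made, and final states other than exits also carry the atom $\mathsf{end}$. States need not store $j$ or $k$, so the arena has polynomial size.

A play enters at most one gadget. If it reaches $\mathsf{end}$, the atoms it has seen determine the record $\langle u,j,\varepsilon,d,g\rangle$ at which it would have ended before. Split a record into the *fields* $u,\varepsilon,d,g$ and the $m$ bits of $j$.

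That a field has a given value is a Boolean condition of polynomial size on these atoms. The only arithmetic is the comparison of $j$ with $k$, which has a formula of size $O(m^2)$. No negation is needed, because each alternative move has its own atom. Replacing each atom $a$ by $\Diamond a$ and conjoining $\Diamond\mathsf{end}$ gives one scLTL *field goal* for each field and value.

Add the goal $\mathsf{true}$, and a goal $\Diamond z$ for $z=\mathsf{done}$ and for each exit $z$. Finally, add the disjunction $\varphi_T$ of these goals $\Diamond z$ and the field goal for $g=1$.

The leader puts $\varphi_T$ above all other goals, which she finds equivalent. An indifferent player puts $\mathsf{true}$ above all other goals. The remaining followers use the preorder generated by these rules.

- The goals for $d$ are ordered by value, and so are those for $g$.
- The goal $\Diamond\mathsf{done}$ and the exit goals of $P_3$ lie above all field goals.
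- The goals $\mathsf{true}$ and $\varphi_T$ lie below all others.

Before a sink is reached, and at $\bot$, only $\mathsf{true}$ is satisfied. At $\mathsf{done}$ or an exit $z$, the only maximal goal for these followers is $\Diamond z$. At $\mathsf{end}$, their maximal goals are exactly one per field. The lifted preorder therefore compares records field by field, and agrees with that of Section 4.3.

The product game differs from $H_A$ or $H_B$ in only two ways. Some choices are split into consecutive moves of one player, with extra layers in quizzes, and some moves and states are duplicated. The strategies of $P_2$ in an outside option still yield exactly the addresses in $B$. Quizzes are still acyclic, with guarded follower states and one answer by the leader per position. Hence (1)–(3) hold, and the proofs of Lemma 3 and Proposition 2 apply with each sink read as its equivalence class. ∎
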